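\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{A Short Contraction-based Proof of the SANSee Error Bounds for Distributed Wireless Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SANSee framework of Zhu, Xiao, Li, Shi and Krunz trains personalized sensing models by alternating local stochastic gradient steps with an attention-based averaging step. Its main theorem bounds the training error, and the published proof uses client-drift estimates and weighted averages of iterates. We give a shorter proof that compares the algorithm with its noiseless version. The noiseless iterates stay near consensus, where each round is a contraction that almost fixes the optimum. The noise is controlled by adding variances. The argument treats the last iterate directly and covers the nonconvex attention function used by SANSee. It gives the theorem as stated, an explicit bound for every number of rounds, and the transfer error bound. Two examples show that the bound for every number of rounds needs a data-dependent collaboration parameter and a constant that depends on the number of receivers.
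\end{abstract}

\begin{IEEEkeywords}
Distributed wireless sensing, personalized federated learning, contraction, nonconvex regularization.
\end{IEEEkeywords}

\section{Introduction}
Wireless sensing recognizes human gestures from radio signals whose statistics vary from place to place, so each receiver needs its own model. In SANSee \cite{sansee}, receivers with labels train personalized models together, and receivers without labels use convex combinations of those models. The main guarantee, \cite[Theorem 1]{sansee}, bounds the training error. A second result, \cite[Theorem 2]{sansee}, turns it into a bound on the transfer error.

The proof in \cite[Appendix A]{sansee} writes a whole round as one biased stochastic gradient step. After five lemmas, including second-moment and client-drift estimates, it balances the cross terms, telescopes with exponential weights, and passes from an averaged iterate back to the last one. It also treats the gradient of the regularizer as a fixed linear map and the objective as convex. Neither property holds in general for the negative exponential regularizer that SANSee uses.

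We keep the local step and the coordination step separate. The first shrinks distances everywhere, and the second does not increase them near consensus. This leads to three contributions.
\begin{itemize}
\item We prove the training error theorem from three short lemmas, with no stochastic drift recursion and no averaging of iterates. The only outside result is a textbook characterization of smooth convex functions.
\item The same argument handles the nonconvex regularizer and gives explicit constants for every number of rounds. The transfer bound follows in a few lines.
\item We show by example that two stronger readings of the theorem are false.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:model} fixes the setting, and Section~\ref{sec:overview} outlines the argument. The theorems appear in Section~\ref{sec:results} and the examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

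\section{Related Work}\label{sec:related}
\noindent{\bf Personalized Federated Learning:}
Attention-inducing regularizers were introduced by Huang et al.\ \cite{fedamp}. They proved convergence to an optimum for convex objectives and to stationarity for nonconvex ones. Dinh et al.\ \cite{fedu} analyzed local stochastic steps with a quadratic Laplacian regularizer, and the proof in \cite{sansee} follows their analysis closely. The conference version \cite{psan} of SANSee states a bound for an averaged iterate and omits the details of the proof.

\noindent{\bf Contraction-based Analysis:}
The work closest in method is that of Larsson and Michelusi \cite{lm}. They analyze decentralized gradient methods with local updates and noise as compositions of global contractions. Pathak and Wainwright \cite{fedsplit} study the fixed points of federated methods. Mishchenko et al.\ \cite{proxrr} compare each epoch with a sequence started at the optimum. Our Lemma~\ref{lem:bias} applies these known ideas. They do not suffice on their own here, because the averaging weights depend on the iterate and a round need not be a global contraction. Our disagreement estimate is in the style of \cite{yly}, and the logarithmic choice of step size is standard \cite{stich}.

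\noindent{\bf Stochastic Gradients under Local Convexity:}
Escape from a convex region is often controlled by stopping times, as in \cite{koli}. We instead couple two runs, as in the stability analysis of \cite{hrs}, and truncate the distance between them. Truncated distances are a familiar tool for Markov processes \cite{hms}.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
There are $K$ receivers with labels ($K^L$ in \cite{sansee}). Receiver $k$ has a loss $F_k$ and a model $\omega_k\in\mathbb{R}^d$. For $\Omega=(\omega_1,\dots,\omega_K)$, the training objective is
\[
\cJ=\cF+\cG,\qquad \cF(\Omega)=\sum_kF_k(\omega_k),\qquad
\cG(\Omega)=\lambda\sum_{j<k}R(\|\omega_j-\omega_k\|^2),
\]
where $\lambda>0$. SANSee uses $R(s)=1-e^{-s/\sigma_R}$. We allow any nondecreasing concave $C^2$ function $R$ on $[0,\infty)$ with $R(0)=0$ and $\kappa:=R'(0)>0$. By continuity, we can fix $r>0$ such that
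\begin{equation}\label{eq:r}
R'(s)\ge\kappa/2\quad\text{and}\quad R'(s)+2sR''(s)\ge0\qquad\text{for }0\le s\le18r^2.
\end{equation}
For the negative exponential, $\kappa=1/\sigma_R$ and we take $r=\sqrt{\sigma_R}/6$. For linear $R$, every $r$ works.

All receivers start from the same model, so $\Omega^0=(\omega^0,\dots,\omega^0)$. Given a learning rate $\eta>0$ and a number $E$ of local steps, put $h=\eta E$ and
\[
A(\Omega)=\Omega-\eta\nabla\cF(\Omega),\qquad S(\Omega)=\Omega-h\nabla\cG(\Omega).
\]
A round applies $A$ a total of $E$ times, with gradients estimated from mini-batches of size $B$, and then applies $S$ once \cite[Eqs.\ (20), (21)]{sansee}. The state after $T$ rounds is $\Omega^T$.

\subsection{Problem Formulation}
Let $\Omega^*=(\omega_1^*,\dots,\omega_K^*)$ be a global minimizer of $\cJ$. We want to bound the training error $\epsilon_T$ in terms of the initial error $\Delta$ and the heterogeneity $\Gamma$ ($\Gamma^L$ in \cite{sansee}), where
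\[
\epsilon_T=\E[\cJ(\Omega^T)-\cJ(\Omega^*)],\qquad
\Delta=\|\Omega^0-\Omega^*\|^2,\qquad \Gamma=\|\nabla\cF(\Omega^*)\|^2 .
\]

\section{Proof Overview}\label{sec:overview}
Define the noiseless run by $X^0=\Omega^0$ and $X^{t+1}=SA^EX^t$. Each of the following steps is one lemma.

\noindent{\bf Staying near Consensus:}
For large enough $\lambda$, the coordination step removes the disagreement that the local steps create. The noiseless run and $\Omega^*$ therefore lie in a region where $\cG$ is convex.

\noindent{\bf Contracting toward the Optimum:}
In that region, a round shrinks distances by a factor $e^{-\mu h}$, where $\mu$ is the strong convexity constant. It moves $\Omega^*$ by only $O(h^2)$.

\noindent{\bf Adding the Noise:}
Cap the squared distance between the two runs at $r^2$. A coordination step cannot increase this quantity, and a local step increases its mean by at most the variance of that step.

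For linear $R$, the case to which the calculation in \cite{sansee} applies, the first step and the cap are unnecessary.

\section{Theoretical Results}\label{sec:results}
\subsection{Model Training Error}
\begin{theorem}\label{thm:train}
Assume the following for all $k$ and all $\nu,\omega\in\mathbb{R}^d$.
\begin{itemize}
\item[] {\it Assumptions 1 and 2}: $\frac\mu2\|\nu-\omega\|^2\le F_k(\nu)-F_k(\omega)-\langle\nabla F_k(\omega),\nu-\omega\rangle\le\frac L2\|\nu-\omega\|^2$, with $\mu>0$.
\item[] {\it Assumption 3}: Given the past, each mini-batch gradient of $F_k$ is unbiased and has variance at most $\sigma_F^2/B$.
\item[] {\it Assumption 4}: $R'\le\kappa_R$.
\end{itemize}
As in \cite{sansee}, set
\[
\tilde\eta_1=\Big(12(L+\lambda\kappa_R)+\frac{128\lambda\kappa_RL^2}{\mu^2}+\frac{96L^2}{\mu}\Big)^{-1},\qquad
N_T=\frac{(1+\mu T)(E\Gamma+\sigma_F^2/B)}{\mu^3T^2EK}.
\]
Put $\rho=\|\nabla\cF(\Omega^0)\|/\mu$, $\beta=2\lambda\kappa K$ and $L_J=L+\beta$. Take any $\lambda$ large enough that
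\begin{equation}\label{eq:lambda}
\beta r\ge4L\rho\qquad\text{and}\qquad\beta r^2\ge4L\rho^2 .
\end{equation}
\begin{itemize}
\item[(a)] For every $T\ge1$ there is $0<\eta\le\tilde\eta_1/E$ such that
\begin{equation}\label{eq:all}
\epsilon_T\le2L_J\,\Delta e^{-\bar\eta\mu T/4}+\frac{8L_J^3K^2}{\mu^2}\,N_T\log^2\!\Big(e+\frac{\Delta}{N_T}\Big),
\end{equation}
where $\bar\eta=\min\{\tilde\eta_1,2/(\lambda\kappa K)\}$ and the last term is zero if $N_T=0$.
\item[(b)] If also $\lambda>2L$, there are $T\ge4/(\tilde\eta_1\mu)$ and $0<\eta\le\tilde\eta_1/E$ such that
\[
\epsilon_T\le C\big(\Delta e^{-\tilde\eta_1\mu T/4}+N_T\big),
\]
where $C$ depends only on $\mu,L,\kappa,\kappa_R$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:train}.
\end{IEEEproof}

Since $\rho$ and $r$ do not depend on $\lambda$, condition \eqref{eq:lambda} holds for all large $\lambda$. Thus (b) gives \cite[Theorem 1]{sansee} with its printed quantifiers, which assert the existence of $\lambda$, $T$ and $\eta$. For linear $R$, every $\lambda>0$ satisfies \eqref{eq:lambda} once $r$ is chosen large.

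A statement about a single $T$ is weak: our proof of (b) takes the smallest permitted $T$ and a small learning rate. The convergence claim lies in (a), which holds for all $T$ with one fixed $\lambda$. Its constants depend on $\mu$, $L$, $\lambda\kappa$ and $K$. The $\mathcal{O}(\cdot)$ in \cite[Appendix A]{sansee} likewise absorbs $L/\mu$ and powers of $\lambda\kappa_R\|\mathcal{L}\|$. Here $\mathcal{L}$ is the Laplacian of \cite{fedu}, whose norm is $K$ for the complete graph. That appendix also imposes the cap $2/(\lambda\kappa_R\|\mathcal{L}\|)$ on $\tilde\eta_1$, so $\bar\eta$ loses nothing against it. Moreover, $\tilde\eta_1\le1/(140\lambda\kappa)$, so $\bar\eta$ equals the printed $\tilde\eta_1$ whenever $K\le280$.

\subsection{Model Transfer Error}
A receiver $k''$ without labels uses $\omega_{k''}=\sum_k\xi_k\omega_k^T$, where $\omega_k^T$ is the $k$th model in $\Omega^T$, $\xi_k\ge0$ and $\sum_k\xi_k=1$. Every receiver, including $k''$, has a data distribution $\cP_k$ and a loss $F_k(\omega)=\int f(\omega;\zeta)\,d\cP_k(\zeta)$, with a common sample loss $f\ge0$. Let $\omega_{k''}^*$ minimize $F_{k''}$. For a signed measure $\nu$, let $\|\nu\|_{TV}=\sup_U|\nu(U)|$. The supremum is over events, which is how \cite[Definition 2]{sansee} must be read for its use there.

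\begin{theorem}\label{thm:transfer}
In the setting of Theorem~\ref{thm:train}, with $\lambda$ as chosen there, let $F_{k''}$ be convex and assume:
\begin{itemize}
\item[] {\it Assumption 5}: $f(\omega_k^T;\zeta)\le M$ for all $k$ and $\zeta$.
\end{itemize}
With $\Gamma^N=\frac1K\sum_kF_k(\omega_k^*)-F_{k''}(\omega_{k''}^*)$, we have
\[
\E[F_{k''}(\omega_{k''})-F_{k''}(\omega_{k''}^*)]\le
\frac{\epsilon_T}{K}+\frac{\lambda\kappa r^2}{4}+\Gamma^N+M\sum_k\Big\|\xi_k\cP_{k''}-\frac{\cP_k}{K}\Big\|_{TV}.
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:transfer}.
\end{IEEEproof}

For the negative exponential, $\kappa r^2=1/36$. We therefore recover \cite[Theorem 2]{sansee}, with its term $\lambda$ reduced to $\lambda/144$. Assumption 5 is imposed only at the trained models, since a strongly convex loss cannot be bounded on all of $\mathbb{R}^d$. If the weights $\xi_k$ are random, the same proof applies with an expectation on the last term.

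\section{Evaluation on Two Examples}\label{sec:examples}
\subsection{Choice of the Collaboration Parameter}
The condition $\lambda>2L$ alone does not give convergence. Take $K=2$, $d=E=1$, exact gradients, $F_1(\omega)=\frac12(\omega-3)^2$ and $F_2(\omega)=\frac12(\omega+3)^2$, so that $\mu=L=1$. Let $\omega^0=0$, $\lambda=3$ and $R(s)=1-e^{-100s}$. Then $\beta=1200$, $r=1/60$ and $\rho=3\sqrt2$. The first inequality in \eqref{eq:lambda} holds, and every $\eta\le\tilde\eta_1$ satisfies $hL_J\le1$.

The first paragraph of the proof of Lemma~\ref{lem:tube} needs nothing more, so every $\Omega^T$ is within $1/60$ of the diagonal. Hence $\cJ(\Omega^T)\ge\frac12(3\sqrt2-\frac1{60})^2>8$, while $\cJ(3,-3)<3$. Thus $\epsilon_T>5$ for all $T$.

\subsection{Number of Receivers}
The constants in \eqref{eq:all} cannot be made independent of $K$. Take $d=E=B=1$, $F_k(\omega)=\omega^2/2$, $\omega^0=1$, and independent gradient errors uniform on $\{-1,1\}$. Then $\Omega^*=0$, $\Delta=K$ and $N_T=(1+T)/(KT^2)$.

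The map $S$ preserves the average of the models. After $T$ rounds this average is $m=a+\sum_{t<T}w_tn_t$, where $a=(1-\eta)^T$, $w_t=\eta(1-\eta)^t$, and the $n_t$ are independent and centered with variance $1/K$. Since $a+\sum_tw_t=1$, the Cauchy--Schwarz inequality gives $(1+KT)\,\E m^2\ge1$. For every $\lambda$ and $\eta$, therefore,
\[
\epsilon_T\ge\frac K2\,\E m^2\ge\frac1{4T}\ge\frac K8N_T .
\]
Here $\rho^2=K$, so one fixed $\lambda$ satisfies \eqref{eq:lambda} for all $K$. At $T=K^2$ the exponential term in \eqref{eq:all} is negligible and the logarithm is $O(\log K)$. The constant in the second term must then be at least of order $K/\log^2K$. In particular, the factor $1/K$ in $N_T$ is not a linear speedup for $\cJ$.

\section{Conclusion}\label{sec:conclusion}
The SANSee training bound follows from a contraction estimate for the noiseless run and a sum of variances. Capping the distance between the noisy and noiseless runs extends this argument to the nonconvex attention function. The transfer bound then needs only convexity and a change of measure. We have not tried to optimize the constants.

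\appendices
\section{Proof of Theorem \ref{thm:train}}\label{app:train}
Throughout, assume \eqref{eq:lambda} and $0<hL_J\le1$. Let $\Pi$ be the orthogonal projection that subtracts the average model from each $\omega_k$, and let $\cU_a$ be the convex set $\{\Omega:\|\Pi\Omega\|\le a\}$. We have $\sum_{j<k}\|\omega_j-\omega_k\|^2=K\|\Pi\Omega\|^2$ and $\|\omega_j-\omega_k\|^2\le2\|\Pi\Omega\|^2$. In particular, \eqref{eq:r} applies to every pair when $\Omega\in\cU_{3r}$.

\subsection{Key Lemmas of Theorem \ref{thm:train}}
We first record three elementary facts.

(F1) \emph{$\nabla\cF$ is $L$-Lipschitz and $A$ is $(1-\eta\mu)$-Lipschitz.} If $0\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac a2\|y-x\|^2$ for all $x,y$, then $\nabla g$ is $a$-Lipschitz \cite[Theorem 2.1.5]{nesterov}. Apply this to $\cF$ and to $\frac12\|\cdot\|^2-\eta\cF$.

(F2) \emph{$\nabla^2\cG\preceq\beta I$ everywhere. On $\cU_{3r}$, $\nabla\cG$ is $\beta$-Lipschitz and $S$ is $1$-Lipschitz.} Each eigenvalue of the Hessian of $z\mapsto R(\|z\|^2)$ is $2R'(s)$ or $2R'(s)+4sR''(s)$, where $s=\|z\|^2$. Both are at most $2\kappa$, and both are nonnegative for $s\le18r^2$. Summing over pairs gives $\nabla^2\cG\preceq\beta\Pi$ everywhere and $\nabla^2\cG\succeq0$ on $\cU_{3r}$.

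(F3) \emph{$\nabla\cG(\Omega)=Q\Omega$ for a symmetric matrix $Q=Q(\Omega)$ with $Q=\Pi Q=Q\Pi$ and $0\preceq Q\preceq\beta\Pi$. On $\cU_{3r}$, also $Q\succeq\frac\beta2\Pi$.} This is the matrix of the quadratic form $V\mapsto2\lambda\sum_{j<k}R'(\|\omega_j-\omega_k\|^2)\|v_j-v_k\|^2$.

Let $\cB$ be the closed ball of radius $\rho$ about $\Omega^0$, and let $D(\Omega)$ be the distance from $\Omega$ to $\cB$.

\begin{lemma}\label{lem:tube}
Neither $A$ nor $S$ increases $D$. For all $t$, we have $X^t\in\cB\cap\cU_r$ and $A^EX^t\in\cU_{2r}$. Also $\cG(\Omega^*)\le\beta r^2/8$ and $\Omega^*\in\cU_r$.
\end{lemma}
\begin{IEEEproof}
By (F1), $\|A\Omega-\Omega^0\|\le(1-\eta\mu)\|\Omega-\Omega^0\|+\eta\mu\rho$. By (F3), $S\Omega-\Omega^0=(I-hQ)(\Omega-\Omega^0)$ with $\|I-hQ\|\le1$. So neither map increases $D$, and every step of the noiseless run stays in $\cB$. There $\|\nabla\cF\|\le(\mu+L)\rho\le\beta r/2$. If $X^t\in\cU_r$, it follows that $\|\Pi A^EX^t\|\le(1+h\beta/2)r\le2r$. Then (F3) gives
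\[
\|\Pi X^{t+1}\|\le(1-h\beta/2)(1+h\beta/2)r\le r .
\]
Since $\Pi X^0=0$, the claims about $X^t$ follow by induction.

From $\cJ(\Omega^*)\le\cJ(\Omega^0)=\cF(\Omega^0)$ and strong convexity, we get $\cG(\Omega^*)\le\cF(\Omega^0)-\min\cF\le\mu\rho^2/2\le\beta r^2/8$. On $\cU_r$, \eqref{eq:r} gives
\begin{equation}\label{eq:G}
\cG(\Omega)\ge\tfrac\beta4\|\Pi\Omega\|^2 .
\end{equation}
As $\cG(a\Omega)$ is nondecreasing in $a\ge0$, we have $\cG\ge\beta r^2/4$ outside $\cU_r$. Hence $\Omega^*\in\cU_r$.
\end{IEEEproof}

\begin{lemma}\label{lem:bias}
$\|X^T-\Omega^*\|\le e^{-\mu hT}\sqrt\Delta+2L_Jh\sqrt\Gamma/\mu$.
\end{lemma}
\begin{IEEEproof}
The map $A$ is $1$-Lipschitz and moves $\Omega^*$ by $\eta\sqrt\Gamma$, so $\|A^i\Omega^*-\Omega^*\|\le h\sqrt\Gamma$ for $i\le E$. Since $\nabla\cF(\Omega^*)=-\nabla\cG(\Omega^*)$, (F3) gives $h\sqrt\Gamma\le h\beta r\le r$. Thus $A^E\Omega^*\in\cU_{2r}$, and by (F1) and (F2) the vector
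\[
SA^E\Omega^*-\Omega^*=-\eta\sum_{i=0}^{E-1}\big[\nabla\cF(A^i\Omega^*)-\nabla\cF(\Omega^*)\big]-h\big[\nabla\cG(A^E\Omega^*)-\nabla\cG(\Omega^*)\big]
\]
has norm at most $L_Jh^2\sqrt\Gamma$. Both $A^EX^t$ and $A^E\Omega^*$ lie in $\cU_{2r}$, where $S$ is $1$-Lipschitz. Therefore
\[
\|X^{t+1}-\Omega^*\|\le e^{-\mu h}\|X^t-\Omega^*\|+L_Jh^2\sqrt\Gamma .
\]
Iterate, and use $1-e^{-\mu h}\ge\mu h/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:noise}
$\E\|\Omega^T-X^T\|^2\le4(L_J/L)^2\,TEv$, where $v=\eta^2K\sigma_F^2/B$.
\end{lemma}
\begin{IEEEproof}
Let $Z$ and $X$ be the states of the noisy and noiseless runs after the same step. We follow the two quantities
\[
\Phi=\min\{\|Z-X\|^2,r^2\}\qquad\text{and}\qquad\Psi=D(Z)^2,
\]
which both start at zero.

A local step replaces $Z$ by $AZ+\delta$. Given the past, $\delta$ is centered and $\E\|AZ+\delta-W\|^2\le\|AZ-W\|^2+v$ for every $W$ determined by the past. Take $W=AX$, and then take $W$ to be the point of $\cB$ nearest to $AZ$. By (F1) and Lemma~\ref{lem:tube}, each of $\E\Phi$ and $\E\Psi$ increases by at most $v$.

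A coordination step does not increase $\Psi$, by Lemma~\ref{lem:tube}. It does not increase $\Phi$ either. If $\|Z-X\|\ge r$, then $\Phi$ is already at its maximum. Otherwise $X\in\cU_{2r}$ forces $Z\in\cU_{3r}$, and (F2) applies.

After $T$ rounds, therefore, $\E\Phi$ and $\E\Psi$ are at most $TEv$. Finally,
\[
\|Z-X\|\le(L_J/L)\sqrt\Phi+\sqrt\Psi .
\]
This is clear if $\|Z-X\|\le r$. Otherwise it follows from $\|Z-X\|\le2\rho+D(Z)$, which holds because $X\in\cB$, and from $2\rho\le L_Jr/L$. Square and take expectations.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:train}}
(a) Assumption 2 and (F2) give, for all $\Omega$ and $W$,
\begin{equation}\label{eq:upper}
\cJ(\Omega)\le\cJ(W)+\langle\nabla\cJ(W),\Omega-W\rangle+\tfrac{L_J}2\|\Omega-W\|^2 .
\end{equation}
Take $W=\Omega^*$. Lemmas~\ref{lem:bias} and \ref{lem:noise}, with $(a+b+c)^2\le3(a^2+b^2+c^2)$, yield
\begin{equation}\label{eq:master}
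\epsilon_T\le\frac32L_J\Delta e^{-2\mu hT}+6L_J^3h^2\Big(\frac{\Gamma}{\mu^2}+\frac{TK\sigma_F^2}{L^2EB}\Big).
\end{equation}
Since $\bar\eta L_J\le\frac1{12}+4<8$, every $h\le\bar\eta/8$ is allowed. If $N_T=0$, take $h=\bar\eta/8$. Otherwise put $\ell=\log(e+\Delta/N_T)$ and $h=\min\{\bar\eta/8,\ell/(\mu T)\}$. Then
\[
\Delta e^{-2\mu hT}\le\Delta e^{-\bar\eta\mu T/4}+N_T,\qquad
h^2\Big(\frac{\Gamma}{\mu^2}+\frac{TK\sigma_F^2}{L^2EB}\Big)\le\frac{\ell^2K}{\mu^4T}\Big(\Gamma+\frac{\sigma_F^2}{EB}\Big)\le\frac{\ell^2K^2}{\mu^2}N_T .
\]
Substituting in \eqref{eq:master} proves \eqref{eq:all}.

(b) Take $T=\lceil4/(\tilde\eta_1\mu)\rceil\le5/(\tilde\eta_1\mu)$, so that $e^{-\tilde\eta_1\mu T/4}\ge1/4$. Since $1/\tilde\eta_1$ is affine in $\lambda$ and $\lambda>2L$, the ratio $T/\lambda$ is bounded in terms of $\mu,L,\kappa_R$. Put $p=\|\Pi\Omega^*\|$. By (F3), $\nabla\cF(\Omega^*)$ lies in the range of $\Pi$. Assumption 2, \eqref{eq:G} and $\Gamma\le\mu^2TKN_T$ then give
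\[
\cJ(\Omega^0)-\cJ(\Omega^*)\le\frac L2\Delta+\sqrt\Gamma\,p-\frac\beta4p^2
\le\frac L2\Delta+\frac\Gamma\beta
\le2L\Delta e^{-\tilde\eta_1\mu T/4}+\frac{\mu^2T}{2\lambda\kappa}N_T .
\]
As $\eta\to0$, we have $X^T\to\Omega^0$ by continuity, so $\Omega^T\to\Omega^0$ in mean square by Lemma~\ref{lem:noise}. By \eqref{eq:upper} with $W=\Omega^0$, $\limsup_{\eta\to0}\epsilon_T\le\cJ(\Omega^0)-\cJ(\Omega^*)$. If the right side of the display is positive, $\epsilon_T$ is thus at most twice that value for small $\eta>0$. If it is zero, then $\epsilon_T=0$ by \eqref{eq:master}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}
The first step is the usual change of measure from domain adaptation \cite{bd}, which is also used in \cite[Appendix B]{sansee}. Put $\nu_k=\xi_k\cP_{k''}-\cP_k/K$. The positive part of $\nu_k$ has mass at most $\|\nu_k\|_{TV}$. By convexity and $0\le f(\omega_k^T;\cdot)\le M$,
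\[
F_{k''}(\omega_{k''})\le\sum_k\xi_kF_{k''}(\omega_k^T)
=\frac{\cF(\Omega^T)}K+\sum_k\int f(\omega_k^T;\zeta)\,d\nu_k(\zeta)
\le\frac{\cF(\Omega^T)}K+M\sum_k\|\nu_k\|_{TV}.
\]
Since $\cG\ge0$, Lemma~\ref{lem:tube} gives
\[
\E\cF(\Omega^T)\le\E\cJ(\Omega^T)=\epsilon_T+\cF(\Omega^*)+\cG(\Omega^*)\le\epsilon_T+\cF(\Omega^*)+K\lambda\kappa r^2/4 .
\]
Take expectations in the first display, insert the second, and subtract $F_{k''}(\omega_{k''}^*)$. \hfill$\blacksquare$

\end{document}
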